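# Dominance guarantees for MAX r-SAT heuristics that only evaluate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Twitto [Dominance guarantees for above-average solutions, Discrete Optimization 5 (2008)] showed that the All-true All-false heuristic, which evaluates two assignments and keeps the better one, has a vanishing dominance ratio for MAX $r$-SAT when $r\ge2$. We ask what more evaluations can achieve. We fix $r$, allow arbitrary clause multiplicities, and consider deterministic heuristics with unlimited computation that see the instance only through adaptively chosen values of the objective function. With $n$ variables and $n^a$ evaluations, where $a$ is not an integer, the best dominance ratio tends to a limit that depends only on $r$ and $s=\lfloor a\rfloor$. The limit is $0$ for $s<\lfloor r/2\rfloor$ and $1$ for $s\ge r$. In between, it is the infimum of $\Pr[h\le0]$ over multilinear polynomials $h$ in random signs whose monomials have degrees between $2s+2-r$ and $r$. In particular, although $O(n^{\lfloor r/2\rfloor})$ evaluations give an above-average solution, improving on the ratio that this guarantees by a constant takes $\Omega(n^{\lfloor r/2\rfloor+1})$ evaluations. Any fixed ratio above $1/2$ takes $\Theta(n^r)$ evaluations, the order needed to learn the whole objective function.

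*Keywords:* Combinatorial optimization; Domination analysis; Query complexity; Polynomial threshold functions

## 1. Introduction

Domination analysis judges a heuristic by the rank of its output among all solutions. The dominance ratio of a heuristic is the worst-case fraction of solutions that are not better than the one it returns.

Twitto [17] examined two heuristics for MAX $r$-SAT from this point of view. Johnson's algorithm returns an above-average assignment, and so has a dominance ratio bounded away from $0$ for fixed $r$ [2]. Twitto showed that this ratio is at most $(r+1)2^{-r}$. The All-true All-false heuristic returns the better of the two constant assignments. It is a factor-2 approximation, but he showed that it may dominate only $2^{\lceil n/r\rceil}$ assignments.

The second heuristic never reads the clauses. It only evaluates the objective function, and it does so twice. With $O(n^{\lfloor r/2\rfloor})$ evaluations, a heuristic of this kind can find an above-average assignment, by trying all points of an $r$-wise independent sample space [1]. With $O(n^r)$ evaluations it can recover the objective function and return an optimum. How does the best dominance guarantee grow with the number of evaluations?

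In this paper we answer this question for deterministic heuristics, fixed $r$ and arbitrary clause multiplicities. The best ratio is asymptotically constant between consecutive powers of $n$, and we give an exact variational formula for the height of each of the resulting steps. The first nonzero step is precisely the guarantee for above-average solutions. No step below $n^r$ evaluations exceeds $1/2$.

Section 1.1 discusses related work, and Section 1.2 defines the model. The results are stated in Section 2 and proved in Section 3. Section 4 lists what remains open.

### 1.1. Previous work

Dominance guarantees for MAX $r$-SAT were obtained by Gutin, Vainshtein and Yeo [8] and by Alon, Gutin and Krivelevich [2], for algorithms that read the instance. Phan, Skiena and Sumazin [15] used dominance to compare black-box search heuristics.

The number of evaluations has been studied for other goals. Exact recovery of a polynomial of degree $r$ on the cube takes $\sum_{i\le r}\binom ni$ deterministic evaluations; see [5,6]. Plevrakis, Ragavan and Weinberg [16] considered the approximation ratio for weighted MAX CUT. For deterministic algorithms, they showed that $\Theta(\log n)$ evaluations are needed for a fixed ratio below $1/2$, between $\Omega(n)$ and $O(n^2)$ for a fixed ratio in $(1/2,1)$, and $\Theta(n^2)$ for an optimum. As in their work, our hard instances are perturbations that change no evaluated value.

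A fixed list of assignments that always contains a dominant one is a hitting set for polynomial threshold functions. Such sets are supplied by the $\varepsilon$-net theorem [9], and explicitly by the generator of Meka and Zuckerman [11]. We know of no earlier determination of the dominance ratio attainable with $n^a$ evaluations for $\lfloor r/2\rfloor<a<r$.

Several ideas in our proofs come from elsewhere. Optimizing over polynomial densities of bounded degree is due to Lasserre [10]. Hashing variables into classes in combination with limited independence is used in [11], and branching on influential variables is the method of the regularity lemma in [4]. Lemma 3.6 is a relative of the rank bound for $k$-wise independent spaces in [1]. The count of common zeros in the proof of Theorem 2.3 follows the method of Nie and Wang [13].

### 1.2. Definitions

An instance of MAX $r$-SAT is a multi-set of clauses, each with at most $r$ literals, over variables $x_1,\dots,x_n$, where $n\ge r$. In MAX E$r$-SAT every clause involves exactly $r$ distinct variables. As in [17], the multiplicities are unrestricted. We encode true by $1$ and false by $-1$. The number $g(x)$ of satisfied clauses is then a multilinear polynomial of degree at most $r$ on $\{-1,1\}^n$. An assignment $x$ *dominates* $y$ if $g(y)\le g(x)$. Unless stated otherwise, probabilities and expectations refer to a uniformly random assignment.

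**Definition 1.1.** A *$q$-evaluation heuristic* is a deterministic procedure that is given $n$ and $r$, asks for the value of $g$ at no more than $q$ assignments, and returns an assignment. Each request may depend on the earlier answers, the output need not have been evaluated, and computation is unrestricted. The heuristic is *oblivious* if it evaluates a fixed list and returns a best member of the list.

Thus All-true All-false is an oblivious 2-evaluation heuristic. Determinism is essential to the question, since the best of $q$ random assignments dominates an expected fraction of at least $q/(q+1)$.

**Definition 1.2.** $F_r(n,q)$ is the largest $F$ such that the output of some $q$-evaluation heuristic dominates at least $F$ assignments on every instance of MAX $r$-SAT with $n$ variables. The corresponding dominance ratio is $\rho_r(n,q)=2^{-n}F_r(n,q)$.

## 2. Main results

Throughout, $r\ge1$ is fixed. For an integer $s$ with $\lfloor r/2\rfloor\le s\le r-1$, put
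$$\beta(r,s)=\inf_h\Pr[h\le0].\tag{2.1}$$
The infimum is over all real multilinear polynomials $h$, in any number of variables, all of whose monomials have degrees in $[2s+2-r,\ r]$. This interval is centered at $s+1$ and shrinks as $s$ grows.

**Theorem 2.1.** *Let $\lfloor r/2\rfloor\le s\le r-1$ and $\varepsilon>0$. There is $C=C(r,\varepsilon)$ such that, for all sufficiently large $n$ and all $q\ge n^s(\log n)^C$,*
$$\rho_r(n,q)\ge\beta(r,s)-\varepsilon.$$

Almost $n$ times as many evaluations do no better.

**Theorem 2.2.** *Let $\lfloor r/2\rfloor\le s\le r-1$ and $\varepsilon>0$. There is $c=c(r,\varepsilon)>0$ such that, for all sufficiently large $n$ and all $q\le cn^{s+1}$,*
$$\rho_r(n,q)\le\beta(r,s)+\varepsilon.$$

For smaller numbers of evaluations, we determine the order of the logarithm of the dominance number.

**Theorem 2.3.** *For $r\ge2$ and $q\ge2$,*
$$\log F_r(n,q)=\Theta\big(\min\{n,\ q^{1/\lfloor r/2\rfloor}\}\big),$$
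*with constants depending only on $r$.*

Since $O(n^r)$ evaluations determine $g$, these theorems give the following.

**Corollary 2.4.** *If $a>0$ is not an integer, then*
$$\lim_{n\to\infty}\rho_r(n,\lfloor n^a\rfloor)=\begin{cases}0,&a<\lfloor r/2\rfloor,\\ \beta(r,\lfloor a\rfloor),&\lfloor r/2\rfloor<a<r,\\ 1,&a>r.\end{cases}$$

We turn to the heights of the steps. Let $\alpha(r)$ be the infimum of $\Pr[f\le Ef]$ over all polynomials $f$ of degree at most $r$. This is the ratio guaranteed to every above-average solution. It satisfies $e^{-2r}/4\le\alpha(r)\le2^{-r}$, by [14, Theorem 9.24] and by the example of a single clause.

**Theorem 2.5.** *We have $\beta(r,\lfloor r/2\rfloor)=\alpha(r)$. An oblivious heuristic attains the ratio $\alpha(r)$ with $O(n^{\lfloor r/2\rfloor})$ evaluations, while every fixed larger ratio requires $\Omega(n^{\lfloor r/2\rfloor+1})$ evaluations.*

At the other end, passing the median by a fixed margin is as expensive, up to a constant factor, as finding an optimum.

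**Theorem 2.6.** *Fix a ratio $\lambda\le1$.*

1. *If $\lambda>1/2$, or if $r$ is even and $\lambda>1/4$, the number of evaluations needed for dominance ratio $\lambda$ is $\Theta(n^r)$.*
2. *If $r$ is odd, then $\beta(r,r-1)=1/2$. If also $r\ge3$ and $1/4<\lambda<1/2$, the number needed is $\Theta(n^{r-1})$, and an oblivious heuristic achieves it.*

For MAX 3-SAT, for example, the limit in Corollary 2.4 is $0$ for $a<1$, $\alpha(3)\le1/8$ for $1<a<2$, $1/2$ for $2<a<3$, and $1$ for $a>3$.

The last result shows that a positive ratio independent of $r$ requires $n^{r-O(\sqrt r)}$ evaluations, for $n$ large in terms of $r$.

**Theorem 2.7.** *For $\lfloor r/2\rfloor\le s\le r-1$,*
$$\beta(r,s)\le4\exp\left(-\frac{(r-s-1)^2}{s+1}\right).$$

All our upper bounds on dominance hold already for MAX E$r$-SAT. All our heuristics work for every real objective function of degree at most $r$.

## 3. Proofs

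Write $\chi_T=\prod_{i\in T}x_i$, and expand each function on the cube as $u=\sum_T\hat u(T)\chi_T$. Let $u^{\le k}$ be the part of $u$ of degree at most $k$. Put $u_+=\max(u,0)$ and $\|u\|_p=(E|u|^p)^{1/p}$. The *influence* of $x_i$ on $u$ is
$$\operatorname{Inf}_i(u)=\sum_{T\ni i}\hat u(T)^2=\tfrac14E\big(u(x)-u(x^{(i)})\big)^2,$$
where $x^{(i)}$ is $x$ with $x_i$ negated. If $\deg u\le r$, the influences sum to at most $r\operatorname{Var}u$. We use three known facts.

**(F1)** [14, Theorems 9.21 and 9.22]. If $\deg u\le d$, then $\|u\|_2\le e^d\|u\|_1$, and $\|u\|_p\le(p-1)^{d/2}\|u\|_2$ for $p\ge2$.

**(F2)** [1]. For every $s\ge0$ there is a multi-set $Z\subseteq\{-1,1\}^n$ of size at most $2(2n)^s$ such that every $u$ of degree at most $2s+1$ has average $Eu$ over $Z$.

**(F3)** [12, Theorem 2.1], combined with [3, Theorem 8]. For every $\varepsilon>0$ there is $\delta=\delta(r,\varepsilon)>0$ with the following property. If $u$ has degree at most $r$, variance $\sigma^2>0$, and all influences at most $\delta\sigma^2$, then $u$ falls in any given interval of length at most $\delta\sigma$ with probability at most $\varepsilon$.

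We begin with Theorem 2.1. Fix $s$, and put
$$j=2s+1-r,\qquad \mathcal B=\operatorname{span}\{\chi_T:j<|T|\le r\},\qquad\beta=\beta(r,s).$$
Then $0\le j<r$, and every $h\in\mathcal B$ satisfies $Eh=0$ and $\Pr[h\le0]\ge\beta$. Let $\mathcal M_D$ be the set of nonnegative functions on the cube with mean $1$ and degree at most $D$. This set is a polytope.

The heuristic learns the part of the objective of degree at most $j$. It then evaluates the support of a distribution under which this part has a large mean and every element of $\mathcal B$ has mean zero. The first lemma shows that densities of bounded degree are enough for this purpose.

**Lemma 3.1.** *For every $\eta\in(0,1)$ there is $D=D(r,\eta)$ such that, if $\deg\psi\le r$ and $E[\mu\psi]\le0$ for all $\mu\in\mathcal M_D$, then $E\psi_+\le\eta\|\psi\|_2$.*

**Proof.** Assume $\|\psi\|_2=1$, and let $u=\min(\psi_+,1)$. Pointwise, $\psi_+\le\eta/2+4\eta^{-2}\psi u^2$. It therefore suffices to prove $E[\psi u^2]\le\xi$, where $\xi=\eta^3/8$.

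Since $u$ is a 1-Lipschitz function of $\psi$, we have $\sum_T|T|\hat u(T)^2\le\sum_i\operatorname{Inf}_i(\psi)\le r$. For $\tau\in(0,1)$ let $v=\sum_T\tau^{|T|}\hat u(T)\chi_T$. The value $v(x)$ is the mean of $u$ after each coordinate of $x$ is negated independently with probability $(1-\tau)/2$. Hence $0\le v\le1$. Also $\|u-v\|_2^2\le(1-\tau)r$. Fix $\tau=\tau(r,\eta)$ so close to $1$ that
$$|E[\psi(u^2-v^2)]|\le2\|u-v\|_2\le\xi/2.$$

Let $w=v^{\le k}$. Then $\|v-w\|_2\le\tau^k$, and (F1) gives $\|v-w\|_4\le2\cdot3^{k/2}$. Choose $\omega\in(0,1)$ with $\tau^{1-\omega}3^{\omega/2}<1$, and define $p\in(2,4)$ by $1/p=(1-\omega)/2+\omega/4$. Hölder's inequality gives
$$\|v-w\|_p\le\Delta_k:=2\big(\tau^{1-\omega}3^{\omega/2}\big)^k,\qquad |E[\psi(v^2-w^2)]|\le\|\psi\|_{p/(p-2)}\,\Delta_k(2+\Delta_k).$$
By (F1), the last expression is at most $\xi/2$ for some $k=k(r,\eta)\ge1$. Take $D=2k$. The hypothesis gives $E[\psi w^2]\le0$, and so $E[\psi u^2]\le\xi$. $\square$

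The next lemma replaces a density by a distribution with small support. The identity in it has to be exact, because the unknown part of the objective may be arbitrarily large.

**Lemma 3.2.** *Fix $D\ge1$ and $\gamma\in(0,1)$, and let $n\ge2$. If $\mu\in\mathcal M_D$ is orthogonal to $\mathcal B$, there is a probability distribution $\nu$ on $O(n^s(\log n)^{rD})$ assignments such that*
$$E_\nu f=(1-\gamma)E[\mu f]+\gamma Ef\qquad\text{whenever }\deg f\le r.$$
*The implied constant depends only on $r,D,\gamma$.*

**Proof.** Write $\mu=w+v$, where $w=\mu^{\le j}$. The monomials of $v$ have degrees in $(r,D]$, and $\|v\|_2\le\|\mu\|_2\le e^D$.

Consider a coloring $\pi$ of the variables with $k$ colors, where $k$ is chosen below. For a function $u$ and $z\in\{-1,1\}^n$, define
$$u_z(y)=u(z_1y_{\pi(1)},\dots,z_ny_{\pi(n)}),\qquad y\in\{-1,1\}^k.$$
Let $\operatorname{odd}(T)$ be the set of colors occurring an odd number of times on $T$, and put
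$$Q(z)=\|(v_z)^{\le r}\|_2^2=\sum_{|U|\le r}\Big(\sum_{T:\ \operatorname{odd}(T)=U}\hat v(T)\chi_T(z)\Big)^2.$$
Then $EQ$ is the sum of $\hat v(T)^2$ over the sets $T$ with $|\operatorname{odd}(T)|\le r$. A set with $r<|T|\le D$ contributes only if it has a repeated color. For a random coloring this has probability at most $D^2/k$. We may therefore fix $\pi$ with $EQ\le D^2e^{2D}/k$.

The polynomial $Q$ is nonnegative and has degree at most $2D$. By (F1), $\|Q\|_p\le p^De^{4D}D^2/k$ for $p\ge2$. Take $Z$ from (F2), and let $p=2+\ln|Z|$. Multiplying all members of $Z$ coordinatewise by one sign vector preserves (F2). For a random sign vector, the resulting sum $\sum_{z\in Z}Q(z)^p$ has mean $|Z|\,\|Q\|_p^p$. So we may assume that $Q(z)\le e\|Q\|_p$ for every $z\in Z$. A suitable $k=O((\log n)^D)$ now gives
$$\|(v_z)^{\le r}\|_2\le\gamma e^{-r}\qquad\text{for every }z\in Z.$$

Fix $z\in Z$. By (F1), $|E_y[v_zu]|\le\gamma\|u\|_1$ for every polynomial $u(y)$ of degree at most $r$. The Hahn–Banach theorem yields a function $\tilde v_z$, with $|\tilde v_z|\le\gamma$ everywhere, such that $E_y[\tilde v_zu]=E_y[v_zu]$ for all these $u$. The function
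$$W_z=(1-\gamma)(\mu_z-\tilde v_z)+\gamma$$
is nonnegative. If $\deg f\le r$, then $\deg f_z\le r$, and hence
$$E_y[W_zf_z]=E_y\big[((1-\gamma)w_z+\gamma)f_z\big].$$
For fixed $y$, the expression in brackets has degree at most $j+r=2s+1$ in $z$. By (F2), and since $v$ is orthogonal to $f$,
$$\frac1{|Z|}\sum_{z\in Z}E_y[W_zf_z]=(1-\gamma)E[wf]+\gamma Ef=(1-\gamma)E[\mu f]+\gamma Ef.\tag{3.1}$$

The polynomials of degree at most $r$ in $y$ form a space of dimension at most $(k+1)^r$. By Carathéodory's theorem for cones, the functional $u\mapsto E_y[W_zu]$ on this space is a nonnegative combination of at most $(k+1)^r$ point evaluations. Thus the left side of (3.1) is a fixed nonnegative combination of the values of $f$ at no more than $|Z|(k+1)^r$ assignments. Taking $f=1$ shows that the coefficients sum to $1$. $\square$

These lemmas give the basic procedure. Put $K=3e^r$.

**Lemma 3.3.** *For every $\eta\in(0,1)$ there is a deterministic procedure that makes $O(n^s(\log n)^{O(1)})$ evaluations of a polynomial $f$ of degree at most $r$, determines $\varphi=f^{\le j}$, and has the following property. Let $t$ be at least the largest value seen, and let $X=t-Ef$. Then $X\ge0$, and there is $\psi\in f-t+\mathcal B$ with*
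$$E\psi_+\le\eta X,\qquad\|\varphi-t\|_2\le\|\psi\|_2\le KX.$$
*The implied constants depend only on $r$ and $\eta$.*

**Proof.** Evaluate $f$ on the multi-set $Z$ of (F2). For $|T|\le j$, the average of $f\chi_T$ over $Z$ equals $\hat f(T)$. This determines $\varphi$.

Let $D$ be given by Lemma 3.1 for the parameter $\eta e^{-r}/8$. Choose $\mu$ to maximize $E[\mu\varphi]$ among the members of $\mathcal M_D$ orthogonal to $\mathcal B$, and call the maximum $t_0$. The constant $1$ is feasible, so $X_0:=t_0-Ef\ge0$. Apply Lemma 3.2 with $\gamma=\eta/4$, and evaluate $f$ on the support of $\nu$. This ends the procedure. Since $f-\varphi\in\mathcal B$, we have $E[\mu f]=t_0$. Hence
$$t\ge E_\nu f=t_0-\eta X_0/4,\qquad X\ge X_0/2\ge0.\tag{3.2}$$

By linear programming duality, the orthogonality constraints have Lagrange multipliers. That is, there is $h\in\mathcal B$ with $E[\mu'(\varphi+h)]\le t_0$ for all $\mu'\in\mathcal M_D$. Let $\psi_0=\varphi+h-t_0$, which has mean $-X_0$. Lemma 3.1 and (F1) give
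$$E(\psi_0)_+\le\frac\eta8\|\psi_0\|_1=\frac\eta8\big(X_0+2E(\psi_0)_+\big).$$
Therefore $E(\psi_0)_+\le\eta X_0/4$.

Take $\psi=\psi_0+t_0-t$. By (3.2), $E\psi_+\le\eta X_0/2\le\eta X$. Then $\|\psi\|_1=X+2E\psi_+\le3X$, so $\|\psi\|_2\le KX$ by (F1). Finally, $\varphi-t=\psi^{\le j}$. $\square$

If $\psi$ were nonpositive, $f-t$ would lie below an element of $\mathcal B$, and $\Pr[f\le t]\ge\beta$ would follow. However, $\psi$ may be slightly positive on a large set. When $\varphi$ has no influential variable, this can be repaired.

**Lemma 3.4.** *For every $\varepsilon\in(0,1)$ there is $\eta=\eta(r,\varepsilon)\in(0,1)$ such that, in the setting of Lemma 3.3, if $\operatorname{Inf}_i(\varphi)\le\eta X^2$ for all $i$, then $\Pr[f\le t]\ge\beta-\varepsilon$.*

**Proof.** It suffices to find $\psi'\in f-t+\mathcal B$ with $\Pr[\psi'>0]\le\varepsilon$. Indeed, then $f-t=\psi'+h$ with $h\in\mathcal B$, and $\Pr[h\le0]\ge\beta$. If $X=0$, take $\psi'=\psi=0$. Otherwise scale so that $X=1$.

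Let $\delta=\delta(r,\varepsilon/2)$ be as in (F3). Put $\theta=\delta\varepsilon$ and $I=\{i:\operatorname{Inf}_i(\psi)>\theta\}$, so that $|I|\le rK^2/\theta$. Obtain $\psi'$ from $\psi$ by deleting the monomials of degree above $j$ that meet $I$. Then $\psi'\in f-t+\mathcal B$ and $E\psi'=-1$. If $\eta\le\theta$, all influences of $\psi'$ are at most $\theta$.

The polynomial $\psi'$ is a sum of two parts. The first is the average of $\psi$ over the variables in $I$, and its positive part has mean at most $\eta$ by convexity. The second consists of the monomials of $\varphi$ that meet $I$, and its squared norm is at most $|I|\eta$. Hence, for $\eta$ small enough,
$$E\psi'_+\le\eta+\sqrt{rK^2\eta/\theta}\le\delta\varepsilon^{3/2}/2.$$

If $\operatorname{Var}\psi'\le\varepsilon$, Chebyshev's inequality gives $\Pr[\psi'>0]\le\varepsilon$. Otherwise (F3) gives $\Pr[0<\psi'\le\delta\sqrt\varepsilon]\le\varepsilon/2$, and Markov's inequality gives $\Pr[\psi'>\delta\sqrt\varepsilon]\le\varepsilon/2$. $\square$

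**Proof of Theorem 2.1.** Let $f$ be the objective function. We obtain the ratio $\beta-2\varepsilon$ for an arbitrary $\varepsilon\in(0,1)$. Take $\eta$ from Lemma 3.4, and put
$$\kappa=e^{-2r}/16,\qquad A=rK^2e^{2r},\qquad R=\lceil A/(\eta\kappa^3)\rceil,\qquad N=\lceil R/(\kappa\varepsilon)\rceil.$$

*The heuristic.* Start with $J_0=\emptyset$, and perform rounds $m=0,1,\dots,N$. In round $m$, for each partial assignment $b\in\{-1,1\}^{J_m}$, run the procedure of Lemma 3.3 on the restriction $f_b$. This determines $\varphi_b=(f_b)^{\le j}$. Form $J_{m+1}$ by adding to $J_m$ every $i$ such that
$$\operatorname{Inf}_i(\varphi_b)>\eta K^{-2}\operatorname{Var}\varphi_b$$
for some such $b$. At the end, return the best assignment evaluated. Call its value $t$.

Each $b$ adds at most $rK^2/\eta$ variables. Thus $|J_N|$ and the number of runs are bounded in terms of $r$ and $\varepsilon$, and the number of evaluations is as claimed.

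*Bad restrictions.* Put $X(b)=t-Ef_b$. By Lemma 3.3,
$$X(b)\ge0,\qquad\|\varphi_b-t\|_2\le KX(b).\tag{3.3}$$
For $m<N$, call $b\in\{-1,1\}^{J_m}$ *bad* if $\operatorname{Inf}_i(\varphi_b)>\eta X(b)^2$ for some $i$. In that case (3.3) shows that $X(b)>0$ and $i\in J_{m+1}\setminus J_m$. If $b$ is not bad, Lemma 3.4 gives $\Pr[f_b\le t]\ge\beta-\varepsilon$. It remains to find a round in which at most an $\varepsilon$ fraction of the partial assignments are bad.

Let $x$ be a random assignment, let $b_m$ be its restriction to $J_m$, and let $X_m=X(b_m)$. Then $X_0,\dots,X_N$ is a nonnegative martingale.

*Claim.* Conditioned on $b_m=b$, where $b$ is bad, with probability at least $\kappa$ at most $R$ of $b_m,\dots,b_{N-1}$ are bad.

In the proof of the claim, all probabilities and expectations are conditioned on $b_m=b$. Put $\xi=X(b)>0$. The variable $X_N$ is a nonnegative polynomial of degree at most $r$ with mean $\xi$, so $EX_N^2\le e^{2r}\xi^2$ by (F1). The Paley–Zygmund inequality gives $\Pr[X_N\ge\xi/2]\ge4\kappa$. Once the martingale has fallen below $\kappa\xi$, it ends at $\xi/2$ or higher with probability at most $2\kappa$, by Markov's inequality. Therefore
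$$\Pr[X_l\ge\kappa\xi\text{ for all }m\le l\le N]\ge2\kappa.\tag{3.4}$$

Let $G$ consist of those terms of $f-t$ that have at most $j$ variables outside $J_N$. Every other term has more than $j$ variables outside each $J_l$ with $l\le N$. Hence $(G_{b_l})^{\le j}=\varphi_{b_l}-t$ for all these $l$, and $G_{b_N}=\varphi_{b_N}-t$. By (3.3),
$$\|G_b\|_2^2=E\|G_{b_N}\|_2^2\le K^2e^{2r}\xi^2.$$
For $i\notin J_l$ and $l\ge m$, the mean of $\operatorname{Inf}_i(G_{b_l})$ is $\operatorname{Inf}_i(G_b)$. Thus the sum
$$S=\sum_{l=m}^{N-1}\ \sum_{i\in J_{l+1}\setminus J_l}\operatorname{Inf}_i(G_{b_l})$$
has mean at most $r\|G_b\|_2^2\le A\xi^2$. So, with probability at least $\kappa$, the event in (3.4) occurs and $S\le A\xi^2/\kappa$. In that case each bad $b_l$ contributes more than $\eta X_l^2\ge\eta\kappa^2\xi^2$ to $S$, because $\operatorname{Inf}_i(G_{b_l})\ge\operatorname{Inf}_i(\varphi_{b_l})$. There are then at most $R$ of them. This proves the claim.

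Let $Y$ be the number of indices $m<N$ for which $b_m$ is bad. Applying the claim at the $(kR+1)$st such index gives $\Pr[Y>(k+1)R]\le(1-\kappa)\Pr[Y>kR]$ for every $k\ge0$. Hence $EY\le R/\kappa\le\varepsilon N$, and some $b_m$ is bad with probability at most $\varepsilon$. It follows that $\Pr[f\le t]\ge\beta-2\varepsilon$. $\square$

For the upper bounds on dominance, we first turn polynomials into instances.

**Lemma 3.5.** *Suppose that, for every set $L$ of at most $q+1$ assignments, there is a polynomial $f_L$ of degree at most $r$, with rational coefficients, that vanishes on $L$ and satisfies $\Pr[f_L\le0]\le\lambda$. Then every $q$-evaluation heuristic has dominance ratio at most $\lambda$ on some instance of MAX E$r$-SAT.*

**Proof.** Identify a clause with its $0$–$1$ function. The $2^r$ clauses on a given set of $r$ variables sum to the constant $2^r-1$, and each is $1$ minus the indicator of one assignment to these variables. They therefore span, over the rationals, all rational-valued functions of these variables. After multiplying $f_L$ by a positive integer, we may write it as an integer combination of clauses of length $r$.

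There are finitely many sets $L$, so one integer $M$ bounds the absolute values of all coefficients in these combinations. Add $M$ copies of every clause of length $r$. This gives an instance $I_L$ with objective function $f_L+M'$, where $M'=M(2^r-1)\binom nr$ does not depend on $L$.

Run the heuristic, answering $M'$ to every request. Let $L$ consist of the evaluated assignments and the output. The heuristic behaves in the same way on $I_L$, and there its output dominates exactly the assignments with $f_L\le0$. $\square$

The next lemma shows that a typical monomial can be hidden from the heuristic by a small perturbation. Let $V_L$ be the space of polynomials of degree at most $r$ that vanish on $L$. Distances are taken in the norm $\|\cdot\|_2$.

**Lemma 3.6.** *Let $0\le l\le k$ and $2k-l\le r$. The average of $\operatorname{dist}(\chi_T,V_L)^2$ over all sets $T$ of size $l$ is at most $|L|/\binom nk$.*

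**Proof.** In the span of the monomials of degree exactly $k$, the polynomials vanishing on $L$ form a subspace of codimension at most $|L|$. For $|U|=k$, let $u_U$ be the orthogonal projection of $\chi_U$ onto this subspace. The trace of the complementary projection is
$$\sum_{|U|=k}\|\chi_U-u_U\|_2^2\le|L|.$$
If $T\subseteq U$ and $|T|=l$, then $\chi_{U\setminus T}u_U$ vanishes on $L$ and has degree at most $2k-l\le r$. Moreover,
$$\|\chi_T-\chi_{U\setminus T}u_U\|_2=\|\chi_U-u_U\|_2.$$
Average the square of this identity over all pairs $T\subseteq U$. $\square$

**Proof of Theorem 2.2.** Fix a polynomial $h$ admissible in (2.1) with $\Pr[h\le0]\le\beta(r,s)+\varepsilon/2$. Choose $\theta>0$ such that $h$ takes no value in $(0,\theta)$, and let $H=\sum_T|\hat h(T)|$. None of these depends on $n$.

Let $|L|\le q+1$. Obtain $h'$ from $h$ by mapping its variables to $x_1,\dots,x_n$ through a random injection. For a monomial of degree $l\in[2s+2-r,r]$, apply Lemma 3.6 with $k=\max(l,s+1)$. This is allowed, since $2k-l=\max(l,2s+2-l)\le r$. For $n\ge2r$ we have $\binom nk\ge\binom n{s+1}$. The triangle and Cauchy–Schwarz inequalities therefore bound the expected distance from $h'$ to $V_L$ by
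$$H\sqrt{(q+1)\Big/\binom n{s+1}}.$$
If $q\le cn^{s+1}$, with $c$ small and $n$ large, this is less than $\theta\sqrt{\varepsilon/2}$.

The space $V_L$ is defined by integer equations, so its rational members are dense in it. Hence there are an injection and a rational $f_L\in V_L$ with $\|f_L-h'\|_2<\theta\sqrt{\varepsilon/2}$. Then
$$\Pr[f_L\le0]\le\Pr[h'\le0]+\Pr[|f_L-h'|\ge\theta]\le\beta(r,s)+\varepsilon.$$
Lemma 3.5 completes the proof. $\square$

**Proof of Theorem 2.3.** Put $d=\lfloor r/2\rfloor$. Evaluating two assignments gives $F_r(n,q)\ge2$. If $1\le m\le n$ and $2(2m)^d\le q$, fix all but $m$ variables and evaluate the multi-set of (F2), with $s=d$, on the remaining ones. Since $2d+1\ge r$, the best value is at least the mean on this subcube. Thus $F_r(n,q)\ge\alpha(r)2^m$. These two inequalities give the lower bound.

For the upper bound, let $|L|\le q+1$. Take a rational basis of the polynomials of degree at most $d$ that vanish on $L$, and let $f_L$ be the sum of their squares. Then $f_L\in V_L$, and $\{f_L\le0\}$ is their common zero set $Y$. By Lemma 3.5, it suffices to bound $|Y|$. A polynomial of degree at most $d$ vanishes on $Y$ exactly when it vanishes on $L$. So the restrictions of such polynomials to $Y$ form a space of dimension at most $q+1$.

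Order the sets of variables by size, breaking ties lexicographically. Call $T$ *standard* if, on $Y$, the function $\chi_T$ is not a linear combination of earlier monomials. There are $|Y|$ standard sets, and at most $q+1$ of them have size at most $d$. If $T$ is not standard and $i\notin T$, multiplying the corresponding relation by $x_i$ shows that $T\cup\{i\}$ is not standard. Hence subsets of standard sets are standard.

Let $m=O(q^{1/d})$ be the least positive integer with $\binom md\ge q+1$. By the Kruskal–Katona theorem (see [7]), a family of more than $\binom ml$ sets of size $l\ge d$ has more than $\binom md$ subsets of size $d$. There are therefore at most $\binom ml$ standard sets of each size $l\ge d$. Thus $|Y|\le q+1+2^m\le2^{m+1}$. Trivially, also $|Y|\le2^n$. $\square$

**Proof of Theorem 2.5.** The number $\alpha(r)$ is the infimum in (2.1) for the interval of degrees $[1,r]$. For odd $r$, this is the interval defining $\beta(r,\lfloor r/2\rfloor)$. For even $r$ that interval is $[2,r]$, so $\beta(r,r/2)\ge\alpha(r)$. Conversely, let $h$ have degrees in $[1,r]$, and let $x_0$ be a new variable. The polynomial $h(x_0x_1,\dots,x_0x_n)$ has the same distribution as $h$. In it, each monomial of odd degree has gained the factor $x_0$, and the others are unchanged. Since $r$ is even, its degrees lie in $[2,r]$. This proves the equality.

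The best member of the multi-set in (F2), with $s=\lfloor r/2\rfloor$, has value at least $Eg$. The last assertion follows from Theorem 2.2. $\square$

The remaining proofs use linear codes. Identify binary words with sets of variables. Suppose that all nonzero words of a binary linear code of dimension $k$ have weights in $[2s+2-r,r]$. Let $h$ be minus the sum of $\chi_T$ over the nonzero codewords $T$. Then $h=1$ outside a subgroup of the cube of index $2^k$. Hence
$$\beta(r,s)\le2^{-k}.\tag{3.5}$$

**Proof of Theorem 2.6.** A single word of weight $r$ gives $\beta(r,r-1)\le1/2$. For even $r$, take the code $\{000,011,101,110\}$ and repeat each coordinate $r/2$ times. This gives $\beta(r,r-1)\le1/4$. Part 1 follows from Theorem 2.2 and the fact that $O(n^r)$ evaluations determine $g$.

Let $r$ be odd. A polynomial whose monomials all have degree $r$ satisfies $h(-x)=-h(x)$, so $\Pr[h\le0]\ge1/2$. Thus $\beta(r,r-1)=1/2$. For $r\ge3$, the code above with nonzero weights $r-1$ gives $\beta(r,r-2)\le1/4$. By Theorem 2.2, any fixed ratio above $1/4$ requires $\Omega(n^{r-1})$ evaluations.

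Finally, fix $\varepsilon>0$. The sets $\{u>0\}$ with $\deg u\le r-1$ form a class of VC dimension $O(n^{r-1})$. By the $\varepsilon$-net theorem [9], some list $L$ of size $O(n^{r-1})$ meets every such set of probability greater than $\varepsilon$. Evaluate $g$ on $L\cup(-L)$, and let $t$ be the best value. The polynomial $u(x)=g(x)+g(-x)-2t$ has degree at most $r-1$ and is nonpositive on $L$. So $\Pr[u\le0]\ge1-\varepsilon$. Whenever $u(x)\le0$, one of $x,-x$ has value at most $t$. The dominance ratio is therefore at least $(1-\varepsilon)/2$. $\square$

**Proof of Theorem 2.7.** Let $P=2\exp(-(r-s-1)^2/(s+1))$. We may assume $P<1/2$. Let $k$ be the largest integer with $2^kP\le1$, and choose $k$ independent random words of length $2s+2$. Each nontrivial linear combination of them is a uniformly random word. By Hoeffding's inequality, its weight differs from $s+1$ by more than $r-s-1$ with probability at most $P$.

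Since $(2^k-1)P<1$, for some choice all these weights lie in $[2s+2-r,r]$. They are positive, so the words generate a code of dimension $k$. By (3.5), $\beta(r,s)\le2^{-k}<2P$. $\square$

## 4. Conclusion

For deterministic heuristics that only evaluate solutions of MAX $r$-SAT, the best dominance ratio is asymptotically constant between consecutive powers of $n$. From order $n^{\lfloor r/2\rfloor}$ up to $o(n^{\lfloor r/2\rfloor+1})$ evaluations, finding an above-average solution is asymptotically optimal.

Three questions remain. First, we have not computed the numbers $\beta(r,s)$ except when $r$ is odd and $s=r-1$, nor shown that consecutive ones always differ. Second, the heuristic of Theorem 2.1 uses a bounded number of adaptive stages. Oblivious heuristics reach the first step for every $r$, and the last step for odd $r$, but we do not know whether they reach all steps. The first open case is $r=4$, $s=3$. Third, our hard instances may have very large multiplicities, and it would be interesting to know whether the same steps appear when the multiplicities are polynomially bounded.
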